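\documentclass[3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Geometric Scattering Moments at Infinite Depth: Sharp Weights and Sharp Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nonwindowed geometric scattering transform describes a function on a closed Riemannian manifold by the $\Lb^q$ norms of its iterated wavelet moduli. When $q=1$, the coefficients of all layers together are square summable for every $\Lb^2$ function. We prove that this fails for every $q\in(1,2]$, on every closed connected manifold, even for a generic continuous function. We then determine exactly how convergence can be restored. With nonincreasing weights $w_m$ on the layers, the infinite-depth transform is finite on $\Lb^2$ if and only if $w\in\ell^{q/(2q-2)}$, and it is Lipschitz if and only if $w\in\ell^1$. Without weights, it is finite on the logarithmic Sobolev space of order $s$ if and only if $s\geq 1-1/q$. The lower bounds come from embedding Haar scattering of Boolean functions into scattering on the manifold.
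\end{abstract}

\end{frontmatter}

\section{Introduction}

Throughout, $\M$ is a smooth, compact, connected Riemannian manifold of dimension $n\geq1$ without boundary. Its Laplace--Beltrami operator is $\Delta$, and its volume $\mu$ is normalized so that $\mu(\M)=1$. Signals are real valued, $\|\cdot\|_q$ is the $\Lb^q$ norm, and $\Cb(\M)$ is the space of continuous functions. To an exponent $q\in[1,2]$ we associate
\[
\alpha:=2-\frac2q\in[0,1].
\]
Unless a subscript indicates otherwise, the positive constants $c$ and $C$ depend only on $\M$ and on the low-pass filter fixed in Section \ref{sec:review}.

Mallat \cite{mallat} introduced the scattering transform as a convolutional network that can be analyzed mathematically. It alternates wavelet transforms with the modulus, and it has infinitely many layers. Depth is harmless in his construction: for admissible wavelets, the outputs of all layers together have the same energy as the input, and they depend on the input nonexpansively. Perlmutter, Gao, Wolf and Hirn \cite{geometric} carried the construction to compact manifolds. Their nonwindowed transform records the $\Lb^1$ norm of each function in the cascade, and it is again Lipschitz on $\Lb^2$ at infinite depth; see also \cite{measure}.

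Applications to quantum chemistry \cite{hirn} and to point clouds \cite{pointcloud} also use $\Lb^q$ norms with $q>1$, which are called scattering moments. Their theory was developed by Chua, Hirn and Little \cite{chl} on $\mathbb{R}^n$ and by Chua and Yang \cite{cy} on manifolds. Under a condition on the charts of $\M$, Chua and Yang prove that each layer is a Lipschitz map from $\Lb^q$ to $\ell^2$, with a bound that is exponential in the depth. They note that their measure of distortion is limited to finitely many layers. We ask whether, and at what cost, this limitation can be removed.

Earlier work on deep layers mostly concerns the two endpoints. For $q=1$, see \cite{mallat,measure} and the recent paper of Getter and Trapasso \cite{gt}. For $q=2$, the squared norm of a layer is its energy. Decay rates for the energy were obtained in \cite{waldspurger,wgb} on Euclidean space and in \cite{zou} on graphs. F\"uhr and Getter \cite{fg} showed that the decay can be arbitrarily slow in $\Lb^2(\mathbb{R}^n)$ and gave rates on generalized Sobolev spaces, and Getter \cite{getter} studied general filter banks.

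Slow energy decay does not settle the question for $1<q<2$, because two effects work in favor of convergence. A function in the cascade that is concentrated on a small set has a small $\Lb^q$ norm relative to its energy. One that is spread out has a large mean, since it is nonnegative, and the next layer removes that mean. We construct signals that balance these effects as well as H\"older's inequality permits. Their energy survives for about $N$ layers while staying spread over sets of measure about $1/N$.

\subsection{Convergence and Stability at Infinite Depth}

Let $\Sb_q^mf\in\ell^2(\Z^m)$ be the vector of moments in layer $m$. For weights $w_1\geq w_2\geq\dots\geq0$, we study
\begin{equation}\label{eq:main}
\sum_{m\geq1}w_m\|\Sb_q^mf\|^2 .
\end{equation}
For every $\M$, every Schwartz low-pass filter and every $q\in(1,2]$, we prove the following.
\begin{enumerate}
\item The supremum of \eqref{eq:main} over the unit ball of $\Lb^2(\M)$, or of $\Cb(\M)$, is comparable to $\|w\|_{\ell^{1/\alpha}}$. If this norm is infinite, then \eqref{eq:main} diverges for a generic continuous function (Theorem \ref{thm:weights}). In particular, this happens for $w\equiv1$.
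\item The unweighted sum is finite on the logarithmic Sobolev space $\Hb^s_{\log}$ exactly when $s\geq1-1/q$ (Theorem \ref{thm:regularity}).
\item The squared Lipschitz constant of the weighted transform on $\Lb^2(\M)$ is comparable to $\|w\|_{\ell^1}$ (Theorem \ref{thm:lipschitz}). Thus boundedness and Lipschitz stability require different weights when $1<q<2$.
\end{enumerate}

The main work is in the lower bounds. Section \ref{sec:embedding} shows that scattering on $\M$ contains an approximate copy of Haar scattering on the discrete cube. Haar scattering is due to Cheng, Chen and Mallat \cite{haar}. Imitating martingale differences by widely separated frequencies is a classical idea, used for example by Bourgain \cite{bourgain}, and frequency separation also underlies the examples in \cite{fg}. Section \ref{sec:boolean} constructs Boolean functions whose Haar scattering is described exactly by a percolation process. They are built by iterating the address function of Boolean analysis \cite{odonnell}.

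\section{A Review of Geometric Scattering Moments}\label{sec:review}

\subsection{Spectral Filters and Wavelets}

Let $0=\lambda_0<\lambda_1\leq\dots$ be the eigenvalues of $L:=-\Delta$, and let $\hat f(k)$ be the coefficients of $f$ in a corresponding orthonormal eigenbasis. We call $f$ \emph{$\lambda$-bandlimited} if $\hat f(k)=0$ for $\lambda_k\geq\lambda$. For $s\geq0$, the space $\Hb^s_{\log}$ is defined by the norm
\[
\|f\|_{\Hb^s_{\log}}^2:=\sum_{k\geq0}\log^{2s}(e+\lambda_k)\,|\hat f(k)|^2 .
\]

We use the wavelets of \cite{geometric,cy}. Fix a nonnegative, nonincreasing function $G$ on $[0,\infty)$ that is the restriction of a Schwartz function and has $G(0)=1$. The standard example is $G(\lambda)=e^{-\lambda}$. Put
\[
\psi(\lambda):=\big(G(\lambda/2)^2-G(\lambda)^2\big)^{1/2},\qquad \Psi_j:=\psi(2^jL),\quad j\in\Z .
\]
Then $\psi(0)=0$, and for $\lambda>0$ and $J\in\Z$ telescoping gives
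\begin{equation}\label{eq:telescope}
\sum_{j>J}\psi(2^j\lambda)^2=G(2^J\lambda)^2,\qquad
\sum_{j\leq J}\psi(2^j\lambda)^2=1-G(2^J\lambda)^2\leq C\min\{1,2^J\lambda\}.
\end{equation}
Consequently
\begin{equation}\label{eq:frame}
\sum_{j}\|\Psi_jf\|_2^2=\|f\|_2^2-\Big(\int f\,d\mu\Big)^2,\qquad
\sum_j\|\nabla\Psi_jf\|_2^2=\|\nabla f\|_2^2 .
\end{equation}
We need one regularity property of $\psi$. The square root is handled by Glaeser's argument \cite{glaeser}.

\begin{lemma}\label{lem:symbol}
For $\lambda\geq0$ and $\lambda'>0$,
\[
\Big(\sum_j|\psi(2^j\lambda)-\psi(2^j\lambda')|^2\Big)^{1/2}\leq C\,\frac{|\lambda-\lambda'|}{\lambda'} .
\]
\end{lemma}

\begin{proof}
The function $\varphi(t):=\psi(e^t)^2$ is smooth and nonnegative. On $[t-1,t+1]$, both $\varphi$ and $|\varphi''|$ are at most $A:=Ce^{-|t|}$. Taylor's formula gives $\tau|\varphi'(t)|\leq\varphi(t)+A\tau^2/2$ for $0<\tau\leq1$. Taking $\tau=(\varphi(t)/A)^{1/2}$, or $\tau\to0$ if $\varphi(t)=0$, we get $|\varphi'(t)|\leq2(A\varphi(t))^{1/2}$. Hence $\sqrt\varphi$ is locally Lipschitz, with derivative at most $Ce^{-|t|/2}$ in absolute value. It follows that $t\mapsto(\psi(2^je^t))_j$ is Lipschitz into $\ell^2(\Z)$. This proves the claim when $|\lambda-\lambda'|\leq\lambda'/2$. In the other case it suffices that the left side is at most $2$.
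\end{proof}

\subsection{The Nonwindowed Transform}

For a path $p=(j_1,\dots,j_m)$ of length $|p|=m$, let
\[
U[j]f:=|\Psi_jf|,\qquad U[p]:=U[j_m]\cdots U[j_1],\qquad \Sb_q^mf:=\big(\|U[p]f\|_q\big)_{p\in\Z^m}.
\]
The empty path acts as the identity. We measure $\Sb_q^mf$ in the $\ell^2(\Z^m)$ norm, written without a subscript. Since the modulus is nonexpansive, \eqref{eq:frame} gives
\begin{equation}\label{eq:nonexp}
\|\Sb_q^mf-\Sb_q^mg\|^2\leq\sum_{p\in\Z^m}\|U[p]f-U[p]g\|_2^2\leq\|f-g\|_2^2,\qquad 1\leq q\leq2 .
\end{equation}
For $m\geq1$, write $E_m(f):=\|\Sb_2^mf\|^2$ and $a_m(f):=\|\Sb_1^mf\|^2$. The functions $U[p]f$ are nonnegative, so \eqref{eq:frame} also gives
\begin{equation}\label{eq:loss}
a_m(f)=E_m(f)-E_{m+1}(f).
\end{equation}
Finally, the inequality $\|g\|_q\leq\|g\|_1^{1-\alpha}\|g\|_2^\alpha$ and H\"older's inequality in $p$ yield
\begin{equation}\label{eq:holder}
\|\Sb_q^mf\|^2\leq a_m(f)^{1-\alpha}E_m(f)^\alpha .
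\end{equation}

\section{Energy Decay on Compact Manifolds}

Both our upper and our lower bounds use a manifold version of the decay estimates in \cite{waldspurger,wgb}, for which we give a short proof. The only geometric input is that the heat kernel satisfies
\begin{equation}\label{eq:harnack}
\mathcal{K}_t(x,y)\leq C_0\,\mathcal{K}_{2t}(x,y)\qquad\text{for all }t>0\text{ and }x,y\in\M .
\end{equation}
For $t\leq1$, this is a case of the Li--Yau Harnack inequality \cite{liyau}. For $t\geq1$, the kernel lies between the minimum and the maximum of $\mathcal{K}_1$, and both are positive.

\begin{lemma}\label{lem:contract}
There is $\rho\in(0,1)$ such that every nonnegative $g\in\Hb^1(\M)$ satisfies
\[
\sum_j\|\Psi_jg\|_2\|\nabla\Psi_jg\|_2\leq\rho\,\|g\|_2\|\nabla g\|_2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\|g\|_2=1$ and $\kappa:=\|\nabla g\|_2^2>0$. Then $\nu:=\sum_k|\hat g(k)|^2\delta_{\lambda_k}$ is a probability measure with mean $\kappa$. Let $Z(t):=\langle g,e^{-tL}g\rangle$. Jensen's inequality gives $Z(1/\kappa)\geq e^{-1}$. Since $g\geq0$, \eqref{eq:harnack} gives $Z(2t)\geq Z(t)/C_0$. Thus, for each integer $l\geq0$,
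\[
e^{-1}C_0^{-l}\leq Z(2^l/\kappa)\leq\nu([0,\kappa/4])+e^{-2^l/4}.
\]
A sufficiently large fixed $l$ shows that $\nu([0,\kappa/4])\geq c$.

Fix $t_0$ with $\psi(t_0)>0$, and choose $J$ with $t_0\leq2^J\kappa<2t_0$. Set
\[
X:=\int G(2^J\lambda)^2\,d\nu,\qquad Y:=\int\frac\lambda\kappa\,G(2^J\lambda)^2\,d\nu .
\]
Since $\nu$ has mean $\kappa$,
\[
X-Y=\int\big(G(2^J\lambda)^2-G(2^J\kappa)^2\big)\Big(1-\frac\lambda\kappa\Big)\,d\nu .
\]
The integrand is nonnegative, and it is at least $\frac34\psi(t_0)^2$ on $[0,\kappa/4]$. Hence $X-Y\geq c$. Now apply Cauchy--Schwarz separately to $j>J$ and $j\leq J$, and use \eqref{eq:telescope}:
\[
\kappa^{-1/2}\sum_j\|\Psi_jg\|_2\|\nabla\Psi_jg\|_2\leq\sqrt{XY}+\sqrt{(1-X)(1-Y)}\leq\sqrt{1-(X-Y)^2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:energy}
For $f\in\Hb^1(\M)$ we have $E_m(f)\leq C\rho^m\|f\|_2\|\nabla f\|_2$. For $f\in\Lb^2(\M)$ we have
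\begin{equation}\label{eq:decay}
E_m(f)\leq C\rho^{m/2}\|f\|_2^2+2\sum_{\lambda_k>\rho^{-m}}|\hat f(k)|^2
\end{equation}
and
\begin{equation}\label{eq:parseval}
\Big(\int f\,d\mu\Big)^2+\sum_{m\geq1}\|\Sb_1^mf\|^2=\|f\|_2^2 .
\end{equation}
\end{corollary}

\begin{proof}
The modulus changes neither $\|g\|_2$ nor $\|\nabla g\|_2$. Use Cauchy--Schwarz in the first layer and Lemma \ref{lem:contract} in the others to get
\[
\sum_{p\in\Z^m}\|U[p]f\|_2\|\nabla U[p]f\|_2\leq\rho^{m-1}\|f\|_2\|\nabla f\|_2 .
\]
Each $U[p]f$ is the modulus of a function of mean zero, so $\|U[p]f\|_2\leq\lambda_1^{-1/2}\|\nabla U[p]f\|_2$. This proves the first bound. Apply it to the part of $f$ with $\lambda_k\leq\rho^{-m}$ and use \eqref{eq:nonexp} to obtain \eqref{eq:decay}. In particular $E_m(f)\to0$, and summing \eqref{eq:loss} gives \eqref{eq:parseval}.
\end{proof}

\section{Embedding Haar Scattering in Geometric Scattering}\label{sec:embedding}

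Give the cube $\{-1,1\}^D$ the uniform probability measure. For a real function $F$ on the cube, put
\[
\partial_kF:=\E[\,y_kF\mid y_1,\dots,y_{k-1}],\qquad\text{so that}\qquad F=\E F+\sum_{k=1}^Dy_k\,\partial_kF .
\]
The \emph{Haar propagators} are $H[k]F:=|\partial_kF|$ and $H[\sigma]:=H[k_l]\cdots H[k_1]$. Here and below, $\sigma=(k_1>\dots>k_l)$ is a nonempty decreasing sequence of length $|\sigma|=l$. Note that $H[\sigma]F$ depends only on $y_1,\dots,y_{k_l-1}$.

We will realize the coordinates $y_k$ as square waves of widely separated frequencies. One Haar step then corresponds to several wavelet steps, which use up one square wave.

\subsection{Scattering of a Square Wave}

Let $\T=\mathbb{R}/\Z$, and let $\Psi_i^\circ$ and $U^\circ[p]$ be the wavelets and propagators generated by $G$ on $\T$. Let $\eta$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$, and put
\[
\eta_p:=U^\circ[p]\eta,\qquad\gamma_p:=\|\eta_p\|_1 .
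\]
For an even integer $b\geq4$, set $B:=2^b$ and $I:=\Z\cap[-b,b)$. Let $\mathcal{P}$ be the set of nonempty paths with all entries in $I$. For a tuple $\pi=(p_1,\dots,p_l)$ of nonempty paths, write $|\pi|:=\sum_t|p_t|$ and $\gamma_\pi:=\prod_t\gamma_{p_t}$.

By \eqref{eq:telescope} and the spectral gap of $\T$, every $h\in\Lb^2(\T)$ satisfies
\begin{equation}\label{eq:tails}
\sum_{i\geq b}\|\Psi_i^\circ h\|_2^2\leq CB^{-1}\|h\|_2^2,\qquad
\sum_{i<-b}\|\Psi_i^\circ h\|_2^2\leq C\,Q(h),
\end{equation}
where $Q(h):=\langle h,(1-e^{\Delta_\T/B})h\rangle$.

\begin{lemma}\label{lem:square}
We have $\sum_{i\notin I}\|\Psi_i^\circ\eta\|_2^2\leq CB^{-1/2}$. Moreover, there is a positive integer $K$, depending only on $G$, such that for every $l\geq1$,
\[
\sum_{\pi\in\mathcal{P}^l,\ |\pi|\leq Kl}\gamma_\pi^2\geq\frac34-ClB^{-1/4}.
\]
\end{lemma}

\begin{proof}
The Fourier coefficients of $\eta$ are $O(1/|\nu|)$ at frequency $\nu$. Hence $Q(\eta)\leq CB^{-1/2}$, and \eqref{eq:decay} on $\T$ shows that $E_m(\eta)$ decays exponentially. Positivity of the heat kernel gives $Q(|h|)\leq Q(h)$, and \eqref{eq:telescope} gives $\sum_iQ(\Psi_i^\circ h)=Q(h)$. So \eqref{eq:tails} implies, for $m\geq1$,
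\begin{equation}\label{eq:exit}
\sum_{p\in\Z^{m-1}}\sum_{i\notin I}\|\Psi_i^\circ\eta_p\|_2^2\leq\min\{CB^{-1/2},E_m(\eta)\}.
\end{equation}
The case $m=1$ is the first claim.

By \eqref{eq:parseval}, the numbers $\gamma_p^2$ form a probability distribution on nonempty paths, and the paths that begin with a given $p$ have total probability $\|\eta_p\|_2^2$. Thus the left side of \eqref{eq:exit} is the probability that the first entry outside $I$ is in position $m$. Summing over $m$, a path lies outside $\mathcal{P}$ with probability at most $CbB^{-1/2}\leq CB^{-1/4}$. The mean length of a path is $\sum_mE_m(\eta)<\infty$. Take $K$ to be at least four times this mean. The second claim follows from Markov's inequality and a union bound for $l$ independent paths.
\end{proof}

From now on $K$ denotes this integer. We regard functions on the cube as functions on $\T$ by substituting
\[
y_k=\eta(B^k\theta),\qquad 1\leq k\leq D .
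\]
These are independent uniform signs. Write $h^{(k)}(\theta):=h(B^k\theta)$. A function $\phi$ of $y_1,\dots,y_{k-1}$ is constant on consecutive cells of length $B^{1-k}/2$, and each cell contains a whole number of periods of $h^{(k)}$. Therefore
\begin{equation}\label{eq:product}
\|\phi\,h^{(k)}\|_q=\|\phi\|_q\|h\|_q .
\end{equation}

\subsection{Transfer to the Manifold}

Let $u$ be the distance from a fixed point of $\M$. On a small open annulus around that point, $u$ is smooth, $0<u<1$, and $|\nabla u|=1$. Fix a nonzero smooth function $\chi$ that is compactly supported in this annulus and satisfies $0\leq\chi\leq1$. For a function $g$ on $\T$, define
\[
\Theta g:=\chi\cdot(g\circ u).
\]
Polar coordinates show that the image of $\chi^q\mu$ under $u$ has a Lipschitz density supported in $(0,1)$, uniformly for $q\in[1,2]$. Hence $\|\Theta g\|_q\leq C\|g\|_q$. Replacing the density by its average on each interval of length $1/B$, we also get
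\begin{equation}\label{eq:norms}
\|\Theta g\|_q^q=\big(\|\chi\|_q^q+O(B^{-1})\big)\|g\|_q^q\qquad\text{if $g$ has period }1/B .
\end{equation}

\begin{lemma}\label{lem:twoscale}
Let $k\geq1$, let $\phi$ be a function of $y_1,\dots,y_{k-1}$, and let $h\in\Lb^2(\T)$ have mean zero. Then
\[
\Big(\sum_{i\in\Z}\big\|\Psi_{i-2bk}\Theta(\phi\,h^{(k)})-\Theta\big(\phi\,(\Psi_i^\circ h)^{(k)}\big)\big\|_2^2\Big)^{1/2}\leq CB^{-1/4}\|\phi\|_2\|h\|_2 .
\]
\end{lemma}

\begin{proof}
Put $\delta:=B^{1/2-k}$, and let $\tilde\phi$ be the convolution of $\phi$ with a standard mollifier supported in $[-\delta,\delta]$. The difference $\phi-\tilde\phi$ vanishes except within distance $\delta$ of the cell endpoints. Near an endpoint, it is bounded by the sum of the two adjacent values of $|\phi|$. Each such neighborhood has length $2\delta$, which is an integer multiple of $B^{-k}$ and is $4B^{-1/2}$ times the length of a cell. Thus
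\[
\|(\phi-\tilde\phi)\,g^{(k)}\|_2^2\leq CB^{-1/2}\|\phi\|_2^2\|g\|_2^2\qquad\text{for all }g\in\Lb^2(\T).
\]
Using this with $g=h$ and $g=\Psi_i^\circ h$, together with \eqref{eq:frame}, we see that it is enough to prove the estimate with $\tilde\phi$ in place of $\phi$ on the left.

The amplitude $A:=\Theta\tilde\phi$ satisfies
\[
\|A\|_2+\|\nabla A\|_2\leq C\delta^{-1}\|\phi\|_2,\qquad\|LA\|_2\leq C\delta^{-2}\|\phi\|_2 .
\]
Let $\xi=2\pi B^k\nu$ with $\nu\in\Z\setminus\{0\}$. Because $|\nabla u|=1$,
\[
(L-\xi^2)(Ae^{\mathrm{i}\xi u})=\big(LA-\mathrm{i}\xi(2\nabla A\cdot\nabla u+A\Delta u)\big)e^{\mathrm{i}\xi u}.
\]
Lemma \ref{lem:symbol} and the spectral theorem give
\[
\Big(\sum_j\big\|(\Psi_j-\psi(2^j\xi^2))(Ae^{\mathrm{i}\xi u})\big\|_2^2\Big)^{1/2}
\leq C\Big(\frac1{\delta|\xi|}+\frac1{\delta^2\xi^2}\Big)\|\phi\|_2\leq\frac{C\|\phi\|_2}{B^{1/2}|\nu|}.
\]
For $j=i-2bk$, the number $\psi(2^j\xi^2)=\psi(2^i4\pi^2\nu^2)$ is the multiplier of $\Psi_i^\circ$ at frequency $\nu$. Expand $h$ in a Fourier series and use $\sum_{\nu\neq0}|\hat h(\nu)|/|\nu|\leq C\|h\|_2$.
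\end{proof}

Call $I-2bk$ the \emph{$k$th band} of scales. The bands with $k\geq1$ are disjoint and lie in $\{j<-b\}$. For $\sigma=(k_1>\dots>k_l)$ and $\pi=(p_1,\dots,p_l)\in\mathcal{P}^l$, form a path $\sigma\star\pi$ by subtracting $2bk_t$ from each entry of $p_t$ and concatenating. This path has length $|\pi|$, and it determines $\sigma$ and $\pi$. Define
\[
V[\sigma,\pi]F:=\gamma_{p_1}\cdots\gamma_{p_{l-1}}\,(H[\sigma]F)\,\eta_{p_l}^{(k_l)} .
\]
This is a function on $\T$ with period $1/B$.

\begin{theorem}\label{thm:embedding}
For every real function $F$ on $\{-1,1\}^D$ and every $m\geq1$,
\[
\Big(\sum_{\sigma,\pi:\ |\pi|=m}\big\|U[\sigma\star\pi]\Theta F-\Theta V[\sigma,\pi]F\big\|_2^2\Big)^{1/2}\leq CmD^{1/2}B^{-1/4}\|F\|_2 .
\]
\end{theorem}

\begin{proof}
Together with the empty path, the paths $\sigma\star\pi$ form a tree. The children of a path that ends in band $k$ are obtained by appending a scale from one of the bands $1,\dots,k$. For the root we take $k=D$. Attach the function $V[\sigma,\pi]F$ to the vertex $\sigma\star\pi$, and attach $F$ to the root.

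The function $v$ at any vertex has an orthogonal expansion in $\Lb^2(\T)$,
\[
v=v_0+\sum_{t=1}^kv_t,\qquad v_t=\phi_t\,h_t^{(t)},
\]
where $v_0$ is constant, $\phi_t$ depends only on $y_1,\dots,y_{t-1}$, and $h_t$ has mean zero. At the root, $\phi_t=\partial_tF$ and $h_t=\eta$. At any other vertex $v=\phi\,\eta_p^{(k)}$ with $\phi\geq0$, and
\[
\phi_k=\phi,\quad h_k=\eta_p-\gamma_p,\qquad\qquad\phi_t=\gamma_p\,\partial_t\phi,\quad h_t=\eta\quad(t<k).
\]
For $j=i-2bt$ with $i\in I$ and $1\leq t\leq k$, put $z_j:=\phi_t(\Psi_i^\circ h_t)^{(t)}$. By the definition of $V$, the function at the child $j$ is exactly $|z_j|$. From \eqref{eq:frame} and \eqref{eq:product} we get $\sum_j\|z_j\|_2^2\leq\|v\|_2^2$. So the attached functions at each depth have total energy at most $\|F\|_2^2$.

In the following sums, $j$ runs over the bands $1,\dots,k$. We claim that for $1\leq t\leq k$,
\[
\sum_{j\text{ in band }t}\|\Psi_j\Theta v_t-\Theta z_j\|_2^2+\sum_{j\text{ not in band }t}\|\Psi_j\Theta v_t\|_2^2\leq CB^{-1/2}\|v_t\|_2^2 .
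\]
By Lemma \ref{lem:twoscale}, it suffices to bound $\sum_i\|\Psi_i^\circ h_t\|_2^2$ by $CB^{-1/2}\|h_t\|_2^2$, where $i=j+2bt$ runs over the indices outside $I$ that occur. If $h_t=\eta$, this is Lemma \ref{lem:square}. Otherwise $t=k$, only indices $i\geq b$ occur, and \eqref{eq:tails} applies. This proves the claim. For the constant term, \eqref{eq:telescope} gives $\sum_{j<-b}\|\Psi_j\chi\|_2^2\leq CB^{-1}$.

Now add the $k+1$ terms and use orthogonality. Since $|\Theta z_j|=\Theta|z_j|$, we obtain
\[
\Big(\sum_j\big\|U[j]\Theta v-\Theta|z_j|\big\|_2^2\Big)^{1/2}\leq CD^{1/2}B^{-1/4}\|v\|_2 .
\]
Let $\epsilon_m$ be the left side in the theorem, with $\epsilon_0=0$. The last estimate and the second inequality in \eqref{eq:nonexp}, for one layer, give $\epsilon_{m+1}\leq\epsilon_m+CD^{1/2}B^{-1/4}\|F\|_2$. The theorem follows by induction.
\end{proof}

\begin{corollary}\label{cor:transfer}
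Let $q\in[1,2]$, let $1\geq w_1\geq w_2\geq\dots\geq0$, and let $F,F'$ be real functions on $\{-1,1\}^D$.
\begin{enumerate}
\item[(a)] If $B\geq CD^4$ and $f_0$ is smooth on $\M$, then
\[
\Big(\sum_{m\leq KD}w_m\|\Sb_q^m(f_0+\Theta F)\|^2\Big)^{1/2}
\geq c\Big(\sum_\sigma w_{K|\sigma|}\|H[\sigma]F\|_q^2\Big)^{1/2}-\frac{CD^2}{B^{1/4}}\big(\|F\|_2+\|\nabla f_0\|_2\big).
\]
\item[(b)] We have
\[
\liminf_{b\to\infty}\sum_mw_m\|\Sb_q^m\Theta F-\Sb_q^m\Theta F'\|^2\geq c\sum_\sigma w_{K|\sigma|}\big(\|H[\sigma]F\|_q-\|H[\sigma]F'\|_q\big)^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Keep only the paths $\sigma\star\pi$ with $|\pi|\leq K|\sigma|$. Each has length at most $KD$ and weight at least $w_{K|\sigma|}$. By \eqref{eq:product},
\[
\|V[\sigma,\pi]F\|_q=\tilde\gamma_\pi\|H[\sigma]F\|_q,\qquad\text{where}\quad\tilde\gamma_\pi:=\gamma_{p_1}\cdots\gamma_{p_{l-1}}\|\eta_{p_l}\|_q\geq\gamma_\pi .
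\]

For (a), Lemma \ref{lem:square} gives $\sum_\pi\gamma_\pi^2\geq\frac12$ for each $\sigma$. By \eqref{eq:norms}, the weighted $\ell^2$ norm of the numbers $\|\Theta V[\sigma,\pi]F\|_q$ is therefore at least the first term on the right. By Theorem \ref{thm:embedding}, replacing $\Theta V[\sigma,\pi]F$ by $U[\sigma\star\pi]\Theta F$ changes this norm by at most $CD^2B^{-1/4}\|F\|_2$. All these paths begin with a scale $j<-b$. So in each layer, the squared error caused by adding $f_0$ is at most $\sum_{j<-b}\|\Psi_jf_0\|_2^2\leq CB^{-1}\|\nabla f_0\|_2^2$. This proves (a).

For (b), fix $\sigma$ and a tuple $\pi$ of $|\sigma|$ nonempty paths. Then $\pi\in\mathcal{P}^{|\sigma|}$ for large $b$, and Theorem \ref{thm:embedding} and \eqref{eq:norms} give
\[
\|U[\sigma\star\pi]\Theta F\|_q\longrightarrow\|\chi\|_q\,\tilde\gamma_\pi\|H[\sigma]F\|_q\qquad(b\to\infty).
\]
The same holds for $F'$. Apply Fatou's lemma and Lemma \ref{lem:square}.
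\end{proof}

\section{Haar Scattering of Address Chains}\label{sec:boolean}

Consider \emph{sites} $t=0,\dots,T$, each with an \emph{address set} $\Lambda_t\subset\{t+1,\dots,T\}$. Give site $t$ one coordinate $y_{t,a}$ for every $a\in\{-1,1\}^{\Lambda_t}$. There are $D=\sum_t2^{|\Lambda_t|}$ coordinates in total. List them as $y_1,\dots,y_D$, site by site, beginning with site $T$ and ending with site $0$. By downward induction, define
\[
x_t:=y_{t,a}\qquad\text{with }a=(x_{t'})_{t'\in\Lambda_t}.
\]
Given the coordinates of all sites $t'>t$, the sign $x_t$ is uniform. In particular, $x_0,\dots,x_T$ are independent uniform signs. We call $F:=x_0$ the \emph{address chain} of $(\Lambda_t)$.

A Haar step in the coordinate $y_{t,a}$ is nonzero only where the address of site $t$ equals $a$. Each step therefore localizes the function in later sites, and this offsets the spreading caused by averaging over earlier ones.

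To make this exact, let $\omega_1,\dots,\omega_T$ be independent and uniform on $\{0,1\}$. Declare site $0$ \emph{active}. Declare a site $t\geq1$ active if $\omega_t=1$ and $t\in\Lambda_{t'}$ for some active $t'$. For an active site $t$, let $N_t$ be the number of active sites in $[0,t]$, and put
\[
P_t:=(t,T]\cap\bigcup_{t'\leq t,\ t'\text{ active}}\Lambda_{t'} .
\]

\begin{lemma}\label{lem:chain}
For $q\in[1,2]$ and $l\geq1$, the address chain satisfies
\[
\sum_{|\sigma|=l}\|H[\sigma]F\|_q^2=\E\sum_{t\text{ active},\ N_t=l}2^{-(1-\alpha)|P_t|}.
\]
\end{lemma}

\begin{proof}
Call $g$ a \emph{cylinder on $P$} if $g=A\one\{x_{t'}=e_{t'}\text{ for }t'\in P\}$ for some $A>0$ and some signs $e_{t'}$. Such a function satisfies
\begin{equation}\label{eq:cylinder}
\|g\|_q^2=A^22^{-2|P|/q}=2^{-(1-\alpha)|P|}\|g\|_2^2 .
\end{equation}
We compute $\partial_{t,a}g$. Averaging over the sites before $t$ replaces each condition with $t'<t$ by a factor $\frac12$. If $t\notin P$, the result does not depend on site $t$, so $\partial_{t,a}g=0$. If $t$ is the $\nu$th smallest element of $P$, we use
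\[
\one\{x_t=e_t\}=\frac12+\frac{e_t}2\sum_a\one\{x|_{\Lambda_t}=a\}\,y_{t,a}
\]
and find that
\[
|\partial_{t,a}g|=A2^{-\nu}\,\one\{x|_{\Lambda_t}=a\}\,\one\{x_{t'}=e_{t'}\text{ for }t'\in P,\ t'>t\}.
\]
This function is zero or a cylinder on $P':=(P\cap(t,T])\cup\Lambda_t$. Summing over $a$ gives
\[
\sum_a\|\partial_{t,a}g\|_2^2=A^24^{-\nu}2^{-(|P|-\nu)}=2^{-\nu}\|g\|_2^2 .
\]

The random process makes the same transitions. If its current set is $P$, then the next active site is the first element of $P$ at which $\omega=1$. This is the $\nu$th element with probability $2^{-\nu}$, and the new set is then $P'$.

The initial states also agree. The nonzero first propagators of $F$ are the cylinders $\one\{x|_{\Lambda_0}=a\}$, and their total energy is $1$. By induction, every nonzero $H[\sigma]F$ is a cylinder. Moreover, the cylinders on $P$ with $|\sigma|=l$ have total energy equal to the probability that there is an $l$th active site $t$ and that $P_t=P$. Now use \eqref{eq:cylinder}.
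\end{proof}

Our first choice of address sets is extremal for the dependence on depth.

\begin{lemma}\label{lem:depth}
Let $q\in(1,2]$ and $v_1\geq\dots\geq v_N>0$. There is a function $F$ on some cube, with values $\pm1$, such that
\[
\sum_{l=1}^Nv_l\sum_{|\sigma|=l}\|H[\sigma]F\|_q^2\geq\frac1{32}\Big(\sum_{l=1}^Nv_l^{1/\alpha}\Big)^\alpha .
\]
\end{lemma}

\begin{proof}
Put $W:=\sum_lv_l^{1/\alpha}$. For $0\leq t<N$, define the integer $d_t$ by
\[
\frac{v_{t+1}^{1/\alpha}}{8W}<2^{-d_t}\leq\frac{v_{t+1}^{1/\alpha}}{4W}.
\]
The sequence $d_t$ is nondecreasing, and $\sum_t2^{-d_t}\leq\frac14$. Let $T:=N-1+d_{N-1}$. Take $\Lambda_t:=\{t+1,\dots,t+d_t\}$ for $t<N$, and $\Lambda_t:=\emptyset$ otherwise. Then $P_t=\Lambda_t$ for every active $t<N$.

With probability at least $\frac34$, every $\Lambda_t$ with $t<N$ contains a site at which $\omega=1$. Suppose that this happens. Let $1\leq t<N$, and let $t'$ be the last active site before $t$. The interval $\Lambda_{t'}$ contains an active site, which cannot precede $t$. Hence $t\in\Lambda_{t'}$, and $t$ is active if $\omega_t=1$. It follows that every $t<N$ is active with probability at least $\frac14$. Since $N_t\leq t+1$, Lemma \ref{lem:chain} bounds the left side from below by
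\[
\frac14\sum_{t<N}v_{t+1}2^{-(1-\alpha)d_t}\geq\frac14\,(8W)^{\alpha-1}W\geq\frac{W^\alpha}{32}.\qedhere
\]
\end{proof}

With constant weights, this construction uses about $N^2$ coordinates to reach depth $N$. Each coordinate costs a band of frequencies on $\M$, so this is too many for the sharp regularity threshold. The second choice uses $N^{1+\varepsilon}$ coordinates. Its address sets are shorter, and it survives because several interleaved chains repair one another.

\begin{lemma}\label{lem:economy}
Let $q\in(1,2]$ and $\beta<\alpha$. For every sufficiently large $D$, there is $F:\{-1,1\}^D\to\{-1,1\}$ with
\[
\sum_\sigma\|H[\sigma]F\|_q^2\geq D^\beta .
\]
\end{lemma}

\begin{proof}
Fix an integer $d\geq2$ with $\alpha-3/(d+2)>\beta$. Let $r$ be a large integer, and put $R:=2^r$ and $N:=R^{d-1}$. Let $Q_0:=\{0\}$, and divide the other sites into consecutive blocks $Q_1,\dots,Q_{N+d+1}$ of $r$ sites each. For $t\in Q_i$, take
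\[
\Lambda_t:=Q_{i+d}\cup Q_{i+d+1}\quad\text{if }i\leq N,\qquad\Lambda_t:=\emptyset\quad\text{if }i>N .
\]
For large $r$, the number of coordinates is at most $(N+d+2)rR^2\leq R^{d+2}$. If $t\in Q_i$ is active, then $P_t\subset Q_i\cup\dots\cup Q_{i+d+1}$, so $|P_t|\leq(d+2)r$.

Call a block \emph{active} if it contains an active site. Call a block $i\geq1$ \emph{closed} if $\omega$ vanishes on it, and \emph{open} otherwise. Blocks are closed independently, with probability $1/R$. If block $i\leq N$ is active, then each of the blocks $i+d$ and $i+d+1$ is active provided that it is open.

Say that $i$ is \emph{full} if the blocks $i,\dots,i+d-1$ are all active. Since $d^2+e=(d-e)d+e(d+1)$ for $0\leq e<d$, we have the following rule:
\begin{equation}\label{eq:repair}
\text{if $i$ is active, $i+d^2+d\leq N$, and all blocks in $(i,i+d^2+d)$ are open, then $i+d^2$ is full.}
\end{equation}

Put $Y:=d+d(d^2+2d)$. Consider the event that the blocks $1,\dots,Y$ are open and that any $Y$ consecutive blocks in $[1,N]$ include fewer than $d$ closed ones. Its complement has probability at most $Y/R+N2^YR^{-d}$, which is less than $\frac12$ for large $r$. Suppose that the event occurs. Then $d^2$ is full, by \eqref{eq:repair}.

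We claim that if $i$ is full and $i+Y\leq N$, then some index in $(i,i+Y)$ is full. The interval $[i,i+Y)$ contains fewer than $d$ closed blocks. So some residue class modulo $d$ has no closed block in this interval. Since $i$ is full, all blocks of that class in the interval are active. Next, divide $[i+d,i+Y)$ into $d$ intervals of length $d^2+2d$. One of them has no closed block. It has an active block among its first $d$ blocks, and \eqref{eq:repair} applied to that block proves the claim.

On our event there are therefore at least $\lfloor N/Y\rfloor$ active sites. Lemma \ref{lem:chain} gives
\[
\sum_\sigma\|H[\sigma]F\|_q^2\geq\frac12\Big\lfloor\frac NY\Big\rfloor R^{-(1-\alpha)(d+2)}\geq c_d\,\big(R^{d+2}\big)^{\alpha-3/(d+2)} .
\]
Given $D$, take the largest $r$ with $R^{d+2}\leq D$, and append coordinates on which $F$ does not depend. Then $R^{d+2}\geq2^{-d-2}D$, and the lemma follows from the choice of $d$.
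\end{proof}

\section{Nonwindowed Geometric Scattering at Infinite Depth}

\subsection{The Admissible Weights}

\begin{theorem}\label{thm:weights}
Let $q\in(1,2]$ and $w_1\geq w_2\geq\dots\geq0$. Then
\[
c\,\|w\|_{\ell^{1/\alpha}}\leq\sup_{f\text{ smooth},\ \|f\|_\infty\leq1}\ \sum_{m\geq1}w_m\|\Sb_q^mf\|^2
\leq\sup_{\|f\|_2\leq1}\ \sum_{m\geq1}w_m\|\Sb_q^mf\|^2\leq\|w\|_{\ell^{1/\alpha}},
\]
where $1/\alpha=q/(2q-2)$ and $c$ does not depend on $q$ or $w$. If $w\notin\ell^{1/\alpha}$, then the series diverges for all $f$ in a dense $G_\delta$ subset of $\Cb(\M)$.
\end{theorem}

\begin{proof}
Let $\|f\|_2\leq1$. Then $E_m(f)\leq1$ and $\sum_ma_m(f)\leq1$. By \eqref{eq:holder} and H\"older's inequality,
\[
\sum_mw_m\|\Sb_q^mf\|^2\leq\sum_mw_m\,a_m(f)^{1-\alpha}\leq\|w\|_{\ell^{1/\alpha}} .
\]
The middle inequality holds because $\mu(\M)=1$.

For the lower bound, normalize $w_1=1$, and let $\Sigma$ denote the first supremum. One fixed nonconstant function shows that $\Sigma\geq c$, because $\|\Sb_q^1f\|\geq\|\Sb_1^1f\|>0$. If $w_{KN}>0$, let $F$ be given by Lemma \ref{lem:depth} with $v_l=w_{Kl}$. Let $f_0$ be smooth and $\varepsilon>0$. For large $b$, Corollary \ref{cor:transfer}(a) applied to $\varepsilon F$ gives
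\begin{equation}\label{eq:perturb}
\sum_{m\leq KD}w_m\|\Sb_q^m(f_0+\varepsilon f)\|^2\geq c\,\varepsilon^2\Big(\sum_{l\leq N}w_{Kl}^{1/\alpha}\Big)^\alpha
\end{equation}
with $f=\Theta F$. By \eqref{eq:nonexp}, the left side is continuous in $f\in\Lb^2(\M)$. So after halving $c$, we may take $f=e^{-\tau L}\Theta F$ for a small $\tau>0$. This function is smooth and bounded by $1$.

Taking $f_0=0$ and $\varepsilon=1$, we get $\Sigma\geq c\big(\sum_lw_{Kl}^{1/\alpha}\big)^\alpha$. Monotonicity of $w$ gives
\begin{equation}\label{eq:subsequence}
\sum_mw_m^{1/\alpha}\leq K\Big(1+\sum_lw_{Kl}^{1/\alpha}\Big).
\end{equation}
Since $\alpha\leq1$, the lower bound follows.

Finally, suppose that $w\notin\ell^{1/\alpha}$. For each integer $A$, the set of continuous functions whose series exceeds $A$ is open, by \eqref{eq:nonexp}. It is dense by \eqref{eq:perturb} and \eqref{eq:subsequence}. Baire's theorem completes the proof.
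\end{proof}

\begin{corollary}
For $q\in(1,2]$, the supremum of $\sum_{m\leq N}\|\Sb_q^mf\|^2$ over the unit ball of $\Lb^2(\M)$, or of $\Cb(\M)$, lies between $cN^{2-2/q}$ and $N^{2-2/q}$. For all $f$ in a dense $G_\delta$ subset of $\Cb(\M)$, the only $q\in[1,2]$ with $\sum_m\|\Sb_q^mf\|^2<\infty$ is $q=1$.
\end{corollary}

\begin{proof}
For the first claim, take $w_m=\one\{m\leq N\}$. For the second, take $w\equiv1$, intersect the sets obtained for $q=1+1/k$ with $k\geq1$, and note that $\|\cdot\|_q$ increases with $q$. Convergence at $q=1$ is \eqref{eq:parseval}.
\end{proof}

\subsection{The Regularity Threshold}

We now drop the weights and restrict the signal instead.

\begin{theorem}\label{thm:regularity}
Let $q\in(1,2]$ and $s\geq0$.
\begin{enumerate}
\item[(a)] If $s\geq1-1/q$, then $\sum_{m\geq1}\|\Sb_q^mf\|^2\leq C_q\|f\|_{\Hb^s_{\log}}^2$ for all $f\in\Hb^s_{\log}$.
\item[(b)] If $s<1-1/q$, then the series diverges for all $f$ in a dense $G_\delta$ subset of the Banach space $\Cb(\M)\cap\Hb^s_{\log}$.
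\item[(c)] The supremum of the series over $\lambda$-bandlimited $f$ with $\|f\|_2\leq1$ is $(\log\lambda)^{2-2/q+o(1)}$ as $\lambda\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we omit $f$ from $a_m$ and $E_m$. By \eqref{eq:holder} and the weighted arithmetic-geometric mean inequality,
\[
\|\Sb_q^mf\|^2\leq(1-\alpha)m^\alpha a_m+\alpha\,m^{\alpha-1}E_m .
\]
Since $E_m=\sum_{l\geq m}a_l$ and $m^\alpha-(m-1)^\alpha\leq m^{\alpha-1}$, we have $\sum_mm^\alpha a_m\leq\sum_mm^{\alpha-1}E_m$. Together with \eqref{eq:decay}, this yields
\[
\sum_m\|\Sb_q^mf\|^2\leq\sum_mm^{\alpha-1}E_m
\leq C\|f\|_2^2+2\sum_k|\hat f(k)|^2\sum_{m:\ \rho^{-m}<\lambda_k}m^{\alpha-1}
\leq\frac C\alpha\|f\|_{\Hb^{\alpha/2}_{\log}}^2 .
\]
This proves (a), because $\alpha/2=1-1/q$. It also proves the upper bound in (c).

For the lower bounds, fix $0<\beta<\alpha$. For large $D$, take $F$ from Lemma \ref{lem:economy}, and choose $b$ with $D^{12}\leq B\leq4D^{12}$. As a function on $\T$, $F$ has values $\pm1$ and is constant on cells of length $B^{-D}/2$. Let $\tilde F$ be its mollification at scale $B^{-D-1}$, and put $f_D:=\Theta\tilde F$. Then $f_D$ is smooth, and
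\[
\|f_D\|_\infty\leq1,\qquad\|f_D-\Theta F\|_2\leq CB^{-1/2},\qquad\|\nabla f_D\|_2\leq CB^{D+1}\leq D^{13D}
\]
for large $D$. For smooth $f_0$ and $0<\varepsilon\leq1$, Corollary \ref{cor:transfer}(a) and \eqref{eq:nonexp} give
\begin{equation}\label{eq:fD}
\Big(\sum_{m\leq KD}\|\Sb_q^m(f_0+\varepsilon f_D)\|^2\Big)^{1/2}\geq c\,\varepsilon D^{\beta/2}-CD^{-1}\big(1+\|\nabla f_0\|_2\big).
\end{equation}

For (b), choose $2s<\beta'<\beta<\alpha$. Since $2s\leq1$, the function $\log^{2s}(e+\lambda)$ is concave in $\lambda$. Apply Jensen's inequality to the spectral measure of $f_D$, after adding mass at $0$ to make it a probability measure. This gives
\[
\|f_D\|_{\Hb^s_{\log}}^2\leq\log^{2s}\big(e+\|\nabla f_D\|_2^2\big)\leq C(D\log D)^{2s}.
\]
Take $\varepsilon=D^{-\beta'/2}$. Then $\varepsilon f_D\to0$ in $\Cb(\M)\cap\Hb^s_{\log}$, while the right side of \eqref{eq:fD} tends to infinity. Smooth functions are dense in this space, as one sees from the heat semigroup. So the set on which the series exceeds a given integer is open and dense, and Baire's theorem proves (b).

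For (c), let $D$ be the largest integer with $D^{13D+1}\leq\lambda^{1/2}$. Then $D\geq c\log\lambda/\log\log\lambda$. Projecting $f_D$ onto the $\lambda$-bandlimited functions changes it in $\Lb^2(\M)$ by at most $\lambda^{-1/2}\|\nabla f_D\|_2\leq1/D$. By \eqref{eq:nonexp} and \eqref{eq:fD} with $f_0=0$ and $\varepsilon=1$, the series for this projection is at least $cD^\beta$ for large $\lambda$. Since $\beta<\alpha$ was arbitrary, (c) follows.
\end{proof}

\section{Stability at Infinite Depth}

If $w\in\ell^{1/\alpha}$, the proof of the upper bound in Theorem \ref{thm:weights} shows that the tails of \eqref{eq:main} are uniformly small on bounded subsets of $\Lb^2(\M)$. By \eqref{eq:nonexp}, the weighted transform is then uniformly continuous on such sets. It need not be Lipschitz. The reason is that a perturbation can keep its size along a path on which the signal decays.

\begin{lemma}\label{lem:unstable}
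Let $q\in(1,2)$. For each $N\geq1$, there are distinct functions $F,F'$ on $\{-1,1\}^{N+2}$ and sequences $\sigma_l$ of length $l$ such that
\[
\big|\,\|H[\sigma_l]F'\|_q-\|H[\sigma_l]F\|_q\,\big|\geq c_q\|F'-F\|_\infty,\qquad1\leq l\leq N .
\]
\end{lemma}

\begin{proof}
Let $D:=N+2$ and $0<\kappa\leq\frac18$. Define
\[
g_1:=1,\qquad g_k:=1+\tfrac12y_{k-1}+\kappa\,y_ky_{k-1}g_{k-1}\quad(2\leq k\leq D).
\]
By induction, $\frac14\leq g_k\leq2$. Put $F:=g_D$ and $F':=g_D+\varepsilon y_D$, where $0<\varepsilon\leq\kappa^N/4$. Let $\sigma_l:=(D,D-1,\dots,D-l+1)$. Since
\[
\partial_k(\kappa^lg_k+\varepsilon y_k)=y_{k-1}\big(\kappa^{l+1}g_{k-1}+\varepsilon y_{k-1}\big),
\]
induction gives $H[\sigma_l]F=\kappa^lg_k$ and $H[\sigma_l]F'=\kappa^lg_k+\varepsilon y_k$, where $k=D-l\geq2$. The derivative of $\|\kappa^lg_k+\varepsilon y_k\|_q$ at $\varepsilon=0$ is $\|g_k\|_q^{1-q}\,\E[y_kg_k^{q-1}]$, which contains no factor $\kappa^l$.

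Up to an error $O(\kappa)$, the function $g_{k-1}$ has mean $1$ and does not depend on $y_{k-1}$. Taylor's formula therefore gives, uniformly in $k$,
\begin{align*}
\E[y_kg_k^{q-1}]&=(q-1)\kappa\,\E\big[y_{k-1}(1+\tfrac12y_{k-1})^{q-2}g_{k-1}\big]+O(\kappa^2)\\
&=\frac{(q-1)\kappa}2\Big((\tfrac32)^{q-2}-(\tfrac12)^{q-2}\Big)+O(\kappa^2).
\end{align*}
The coefficient of $\kappa$ is nonzero for $1<q<2$. Fix a small $\kappa$ depending only on $q$. Then all $N$ derivatives have absolute value at least $2c_q$, and it remains to take $\varepsilon$ small enough.
\end{proof}

\begin{theorem}\label{thm:lipschitz}
Let $q\in(1,2]$ and $w_1\geq w_2\geq\dots\geq0$. Then
\[
c_q\|w\|_{\ell^1}\leq\sup_{f\neq g\in\Lb^2(\M)}\frac{\sum_mw_m\|\Sb_q^mf-\Sb_q^mg\|^2}{\|f-g\|_2^2}\leq\|w\|_{\ell^1}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:nonexp}. Normalize $w_1=1$. Taking $g=0$, Theorem \ref{thm:weights} shows that the supremum is at least $c$, and it settles the case $q=2$. For $q<2$, apply Corollary \ref{cor:transfer}(b) to the functions in Lemma \ref{lem:unstable}. Since $\|\Theta F'-\Theta F\|_2\leq\|F'-F\|_\infty$, the supremum is at least $c_q\sum_{l\leq N}w_{Kl}$ for every $N$. Finally, $\|w\|_{\ell^1}\leq K(1+\sum_lw_{Kl})$.
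\end{proof}

For signals with one derivative, the unweighted transform is stable up to a logarithm.

\begin{corollary}
Let $q\in[1,2]$, let $f$ and $g$ have $\Hb^1(\M)$ norm at most $A$, and let $\delta:=\|f-g\|_2>0$. Then
\[
\sum_{m\geq1}\|\Sb_q^mf-\Sb_q^mg\|^2\leq C\delta^2\log\Big(2+\frac A\delta\Big).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:nonexp} and Corollary \ref{cor:energy}, the $m$th term is at most $\min\{\delta^2,C\rho^mA^2\}$.
\end{proof}

This applies when $f$ is bandlimited and $g=f\circ\xi^{-1}$ for a diffeomorphism $\xi$. It gives an infinite-depth counterpart of the diffeomorphism stability in \cite{cy}, in which the derivatives of $\xi$ enter only through the logarithm.

\section{Conclusions and Future Work}

Among the exponents $q\in[1,2]$, only $q=1$ gives a nonwindowed scattering transform that is square summable at infinite depth on all of $\Lb^2(\M)$, or even on all of $\Cb(\M)$. For the other exponents, we have characterized the monotone weights that give convergence, the monotone weights that give Lipschitz stability, and the logarithmic Sobolev spaces on which no weights are needed. None of these criteria depends on the manifold or on the low-pass filter.

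Two questions are not resolved here. Theorem \ref{thm:regularity}(c) identifies the exponent of $\log\lambda$, but we do not know whether the upper bound $C_q(\log\lambda)^{2-2/q}$ is attained up to a constant. Also, our lower bounds require monotone weights, because one Haar step corresponds to a variable number of wavelet steps. Treating arbitrary weights would require control of individual layers.

\end{document}
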